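# The Random Quadratic Traveling Salesman Problem: Tours of Cost (2/e) log log n and a Matching Barrier for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic traveling salesman problem a cost is charged for every three nodes that a tour visits in succession. We study instances on $n$ nodes with independent exponential costs of mean one, in the asymmetric and in two symmetric versions. With high probability their optimal value is bounded. We give a randomized polynomial-time algorithm that with high probability finds a tour of cost at most $(2/e+o(1))\log\log n$. We then prove that, for fixed $\varepsilon>0$, a stable algorithm reaches $(2/e-\varepsilon)\log\log n$ only with probability $o(1)$. An algorithm is stable if resampling a fraction $\log^6 n/n$ of the costs is unlikely to change more than $n/\log^2 n$ triples of its tour. The bound extends to normalized polynomials of degree up to $n/\log^9 n$ that closely approximate the incidence vector of a tour. Stable algorithms also fail to find tight Hamilton cycles in random 3-uniform hypergraphs with edge probability up to $(\log n)^{2-\varepsilon}/n$, although such cycles exist from $(e+\varepsilon)/n$ on. The lower bounds do not cover all polynomial-time algorithms, and we do not claim that our algorithm is stable.

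**Keywords:** combinatorial optimization, probabilistic analysis, tight Hamilton cycles, overlap gap property

**MSC 2020:** 90C27, 68Q87, 05C80

## 1 Introduction

The Quadratic Traveling Salesman Problem (QTSP) asks for a cheapest tour when costs are attached to *2-arcs*, *i. e.*, to sequences of three consecutive nodes. It was introduced by Jäger and Molitor [12] and includes the angular-metric problem [1] and tours with reload costs [5]. Fischer [7] analyzed the polytope of the asymmetric problem, and Fischer and Helmberg [8] that of the symmetric one. The cutting planes of [7] solve instances from biology with 100 nodes without branching, while much smaller random instances keep a gap at the root node.

This raises the question of how good a tour can be found in a typical instance. For the linear asymmetric problem with independent costs, the patching algorithm of Karp [13] is asymptotically optimal. We consider the quadratic problem with independent costs.

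Earlier results concern the unweighted version. A tour whose triples are edges of a 3-uniform hypergraph is a *tight Hamilton cycle*. By Dudek and Frieze [6] and Narayanan and Schacht [17], such cycles appear in the random hypergraph at edge probability $p=e/n$. The proofs are not constructive, and [6] asks for an algorithm that works at the threshold. Allen, Böttcher, Kohayakawa and Person [3] gave a polynomial-time algorithm for $p\ge n^{-1+\varepsilon}$. Allen, Koch, Parczyk and Person [4] reached $p=O(\log^3 n/n)$, which corresponds to tours of cost $O(\log^3 n)$.

After noting that the optimal value is bounded (Section 2), we construct tours of cost at most $(2/e+o(1))\log\log n$ in polynomial time (Section 3). Section 4 studies tours that are cheaper than this by a constant factor. Section 5 concludes that stable algorithms, whatever their running time, cannot improve the constant $2/e$. In particular, their approximation ratio on random instances tends to infinity. They also need $p\ge(\log n)^{2-o(1)}/n$ to find a tight Hamilton cycle. So for 3-uniform hypergraphs and stable algorithms the question of Dudek and Frieze has a negative answer.

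The constant has two sources. Among $m$ unused nodes a path can be continued at cost about $1/(em)$ per node, as in the mean field model of Aldous [2]. The last $n/(\log n)^{2+o(1)}$ nodes can be inserted almost for free by the absorbing method [20], for which we use the reservoir structure of [3, 4]. Summing $1/(em)$ over the other nodes gives $(2/e)\log\log n$.

The lower bound has to recover both numbers without assuming anything about how the tour is built. Its frame is the overlap gap method [10, 19, 9], in the form due to Wein [21] and with the correlation inequality of Huang and Sellke [11]. We add two ingredients. The factor $1/e$ comes from a supermodular rule that deletes the expensive parts of a tour (Section 4.1). The factor 2 comes from a bound on the number of almost complete tours in a sparse set of triples (Section 4.3), proved in the spirit of the container method [14].

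Overlap gap results do not rule out all efficient algorithms, see [15]. We also leave open whether the upper bound is attained by a stable algorithm.

## 2 The model and its optimal value

We follow the notation of [7]. Let $V=\{1,\dots,n\}$ with $n$ large. *Arcs* $ij$ and *2-arcs* $ijk$ are sequences of two and three distinct nodes, and $V^{(3)}$ is the set of 2-arcs. The 2-arc $ijk$ has the *triple* $\{i,j,k\}$ and the *middle* $j$. A *pair* is a set of two nodes. A *path* from the arc $a$ to the arc $a'$ is a sequence of distinct nodes that starts with $a$ and ends with $a'$.

A *tour* $C$ is the set of the $n$ 2-arcs of a cyclic order of $V$. These have distinct triples and distinct middles. The *distance* of two tours is the number of triples of the first that are not triples of the second. For a set $N$ of 2-arcs let $c(N)=\sum_{a\in N}c_a$.

The costs $c_a$ are exponential with mean one. They are independent apart from the identities imposed in one of three models:

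- the asymmetric model, with no identities;
- the symmetric model, with $c_{ijk}=c_{kji}$;
- the hypergraph model, in which $c_a$ depends only on the triple of $a$.

All results hold in each model. Logarithms are natural, $\nu:=\log\log n$, and *whp* means with probability $1-o(1)$. If $N$ consists of $f$ 2-arcs with distinct triples, then

$$\mathbb P(c(N)\le x)\le x^f/f!\qquad(x\ge0). \tag{1}$$

**Observation 2.1** *Whp the optimal value lies between $1$ and $e+o(1)$.*

**Proof.** By (1) the expected number of tours of cost at most 1 is at most $1/n$. For fixed $\varepsilon>0$, the random 3-uniform hypergraph with $p\ge(e+\varepsilon)/n$ whp has a tight Hamilton cycle [17]. This gives the upper bound in the hypergraph model.

The other models follow by McDiarmid's coupling [16]. A tour uses at most one 2-arc of each triple. So replacing the single coin of a triple by several independent coins, one triple at a time, cannot decrease the probability that a tour exists. □

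## 3 A polynomial-time algorithm

Put $\xi=\nu^{-1/2}$. We write each cost as the minimum of four independent exponential variables with rates $\xi,\xi,1-3\xi,\xi$, which the algorithm samples from their conditional distribution. This gives four independent cost vectors, called *layers*, each of which bounds $c$ from above. Running times count operations on real numbers.

### 3.1 Connecting two arcs

Within a layer each pair is *unmarked*, *open* or *closed*. Open and closed pairs are *marked*, and an arc has the status of its pair. We maintain the rule that every triple whose costs have been inspected contains a closed pair.

A *forward step* ($+$) from the arc $xy$ to a node $z$ uses $xyz$ and leads to $yz$. A *backward step* ($-$) uses $zxy$ and leads to $zx$. The node $z$ is *admissible* if $\{x,z\}$ and $\{y,z\}$ are unmarked. To *branch* at an open arc into a node set $W$, we inspect the steps in a given direction to all admissible nodes of $W$ and take the two cheapest. We then close the arc and open the two new ones. By the rule above, these costs were not inspected before.

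A *search tree* is obtained by branching level by level into nodes not yet in the tree. The directions of the levels will be constant or will follow the periodic sequence $++--$. In both cases each node lies in $O(1)$ arcs of the tree.

A *core* consists of node-disjoint arcs $p_1,\dots,p_j,q_1,\dots,q_j$ with $j$ odd, a further node $v$, and the 2-arcs of the paths

$$p_iq_i\quad(1\le i\le j),\qquad p_{i+1}q_i\quad(1\le i<j),\qquad p_1\,v\,q_j .$$

**Lemma 3.1** *Consider a layer of rate $\xi$ and a set $W$ of at least $m$ nodes, where $m\to\infty$. Suppose that every node lies in $o(m)$ marked pairs. Given node-disjoint open arcs $a,a'$ outside $W$, we can construct a path from $a$ to $a'$. Given one such arc $a$, we can construct a core containing $a$.*

*Each construction uses $O(\log m)$ further nodes, all from $W$, and marks $O(1)$ pairs at each node. Each 2-arc of the result has expected cost $O(1/(\xi m))$.*

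**Proof.** Let $h$ be the largest integer with $h\equiv1\pmod 4$ and $2^h\le m/10$. We grow two search trees in $W$, of depths $h$ and $h-6$. For a path, the first grows forward from $a$ and the second backward from $a'$. For a core, both grow from $a$ with directions $++--\cdots$. In this case the first branching takes four steps, two for each tree. The trees use different nodes of $W$, except in the last level of the second tree.

The last level of the first tree is forward. So its leaves are arcs $(b(x),x)$, where $x$ runs through a set $Y$ of $2^h$ nodes, and $b$ takes each value $O(1)$ times. The last level of the second tree is backward. There we branch from an arc $yy'$ into those $x\in Y$ that have not yet been taken in this level and for which $\{b(x),y\}$ is unmarked. Every branching has $\Omega(m)$ admissible nodes.

We obtain $2^{h-6}$ leaves $(x,y(x))$. The 2-arcs $(b(x),x,y(x))$ have distinct triples, none containing a closed pair. We inspect them, select the cheapest together with the two tree branches leading to it, and close all arcs of both trees.

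In the first case this is a path from $a$ to $a'$. In the second case write $h=4k-3$, $j=2k-3$ and $p_k=a$. Read every two steps, the first branch visits $q_{k-1},p_{k-1},\dots,q_1,p_1$ and the second visits $q_k,p_{k+1},\dots,p_j,q_j$. Each has one more step, so we get a core with $v=x$.

All choices depend only on the ranks within each batch of inspected costs, and the ordered values are independent of the ranks. Each selected 2-arc is among the four cheapest of a batch of size $\Omega(m)$. This proves the cost bound. □

### 3.2 Construction of the tour

**Theorem 3.2** *There is a randomized polynomial-time algorithm that whp returns a tour of cost at most $(2/e+o(1))\log\log n$.*

**Proof.** Let $r=\lfloor n/(\nu\log^2n)\rfloor$ and $m_0=\lfloor r/\nu\rfloor$. The construction has three steps. Arcs inherited from an earlier layer are declared open in the new layer.

**1. A flexible path.** In the first layer we build $r$ node-disjoint cores, each from an unmarked pair of unused nodes, which we open. In the second layer we join $q_{i+1}$ to $p_i$ for $1\le i<j$ in each core, and $q_1$ of each core to $p_j$ of the next. All these paths use new inner nodes.

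This takes $O(r\log n)=o(n)$ applications of Lemma 3.1 and $O(r\log^2n)=O(n/\nu)$ nodes. So the lemma applies throughout with $m=n/2$, and the expected total cost is $O(1/(\xi\nu))=o(1)$.

Since $j$ is odd, a core and its joining paths can be traversed in both of the orders

$$p_j,q_j,p_{j-1},q_{j-1},\dots,p_1,q_1$$

and

$$p_j,q_{j-1},p_{j-2},\dots,q_2,p_1,v,q_j,p_{j-1},q_{j-2},\dots,p_2,q_1 .$$

Their node sets differ only in $v$. Let $R$ be the set of the $r$ nodes $v$. We have obtained a path with fixed end arcs from which any subset of $R$ can be released.

**2. Cheap extension.** Put $M=\lceil\log n\rceil$. In the third layer we extend the path in rounds, as long as the number $m$ of unused nodes exceeds $m_0$. The nodes of $R$ count as used.

A round grows a shortest path tree from the current end arc, which gets key 0. The *pool* consists of the unused nodes that lie in at most $\sqrt n$ marked pairs at the start of the round, are not in the tree, and form no marked pair with a node of the tree. Among all tree arcs $xy$ and pool nodes $z$ we minimize $\mathrm{key}(xy)+c_{xyz}$. We add $yz$ to the tree with this key and mark it.

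When the tree has $M$ arcs, we make one more such step in which only a fixed deepest arc is allowed. We append the branch to the resulting arc to our path, leave this arc open, and close the others.

Altogether $O(nM)$ pairs are marked, and each node lies in $O(\sqrt n)$ of them. So the pool always has $m-O(M\sqrt n)=(1-o(1))m$ nodes. When an arc enters the tree, its steps into the pool are uninspected. By lack of memory, all competing values exceed the last key by independent exponential variables of rate $1-3\xi$.

Hence, in a tree with $i<M$ arcs, the parent of the next arc is uniformly distributed. The key increases by $(1+o(1))E_i/(im)$, where the $E_i$ are independent exponentials of mean one. Round $k$, started with $m_k$ unused nodes, therefore appends $H_k$ nodes at cost $(1+o(1))X_k/m_k$. The vectors $(X_k,H_k)$ are independent and identically distributed, $X_k$ has the law of $\sum_{i<M}E_i/i+E_M$, and $H_k-1$ is the height of a uniform random recursive tree on $M$ vertices.

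This height divided by $\log M$ tends to $e$ in probability [18]. Thus $\lambda:=\mathbb EX_1/\mathbb EH_1\le1/e+o(1)$. The sum $\sum_k(X_k-\lambda H_k)/m_k$ over all rounds is a stopped martingale with variance $O(M^2/m_0)=o(1)$. Moreover,

$$\sum_k\frac{H_k}{m_k}\le\log\frac{n}{m_0-M}=(2+o(1))\nu .$$

So whp this step costs at most $(2/e+o(1))\nu$.

**3. The last nodes.** We work in the fourth layer. Suppose that $k\ge1$ nodes are still unused. From the end arc we grow a forward search tree of depth $h_k=\lfloor\log_2(r/(20k))\rfloor$ in the part of $R$ that has not been appended yet. The unused nodes lie in no marked pair. So there are $k2^{h_k}\ge r/40$ uninspected forward steps from a leaf to an unused node. We append the cheapest of them with its branch, close the leaves and open the new end arc.

In total this appends at most $\sum_{k\le m_0}(h_k+1)=O(r\log\nu/\nu)=o(r)$ nodes and marks $O(m_0)=o(r)$ pairs at each node. Hence every batch has size $\Omega(r)$. As in Lemma 3.1, the expected cost is $O(\log\nu/(\xi\nu))=o(1)$.

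Finally, Lemma 3.1 with $m=r/2$ joins the end arc to the first arc of the path through the rest of $R$, at expected cost $o(1)$. We release from the flexible path all nodes of $R$ used in this step. The result is a tour, and by Markov's inequality steps 1 and 3 whp cost $o(1)$. □

## 4 The structure of cheap tours

Throughout this section $0<\varepsilon<1/4$ is fixed and $w=nc$. We set

$$\eta=\varepsilon/7,\qquad L=(\log n)^{1-\eta},\qquad Q=\lceil n/\log^4n\rceil,$$

$$\Lambda=\log n-\sqrt{\log n},\qquad \Theta=\lfloor(\log n)^{2-\varepsilon}\rfloor .$$

All estimates are uniform in a parameter $\theta\in\{1,\dots,\Theta\}$.

### 4.1 Light tours

A *run* of a proper subset $Z$ of a tour $C$ is a maximal sequence of consecutive 2-arcs in $Z$. Let $\operatorname{run}(Z)$ be the number of runs, with $\operatorname{run}(C)=0$. This is half of a cut function on a cycle. Therefore

$$g_\theta(Z):=w(Z)-\theta\big(|Z|+\Lambda\operatorname{run}(Z)\big)$$

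is supermodular on the subsets of $C$ and has a largest maximizer $Z_\theta$.

**Definition 4.1** *A tour is $\theta$-light if $|Z_\theta|\le(1-\varepsilon)n/(e\theta)$ and $w(Z_\theta)\le n\nu$.*

**Lemma 4.2** *Let $C$ be a tour.*

1. *Suppose that $c(C)\le(1-3\varepsilon)(2/e)\nu$. If $\theta\in\{1,\dots,\Theta\}$ is drawn with probability proportional to $1/\theta$, then $C$ is $\theta$-light with probability at least $\varepsilon$.*
2. *If $w_a<\Theta$ for all $a\in C$, then $C$ is $\Theta$-light.*
3. *If $C$ is $\theta$-light, then $c(C)\le\log^2n$. Moreover, every $D\subseteq C$ has a partition $D=N\,\dot\cup\,Z$ with $w_a\le\log^3n$ for all $a\in N$ and*

$$|Z|\le\frac{(1-\varepsilon)n}{e\theta},\qquad\operatorname{run}(Z)\le\frac{n\nu}{\theta\Lambda},\qquad w(N)\le\theta\big(|N|+\Lambda(\operatorname{run}(D)-\operatorname{run}(Z))\big). \tag{2}$$

**Proof.** 1. We have $\max g_{\theta-1}\ge\max g_\theta+|Z_\theta|$, $\max g_0=w(C)$ and $\max g_\theta\ge0$. Hence $\sum_{\theta\ge1}|Z_\theta|\le w(C)$. Since $\sum_{\theta\le\Theta}1/\theta\ge(2-\varepsilon)\nu$, the mean of $e\theta|Z_\theta|/n$ is at most $2(1-3\varepsilon)/(2-\varepsilon)\le1-2\varepsilon$. The statement follows from Markov's inequality and $w(C)\le n\nu$.

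2. Here $Z_\Theta=\emptyset$.

3. The first bound follows from $w(C)-\theta n=g_\theta(C)\le w(Z_\theta)$. Let $Z$ maximize $g_\theta$ among the subsets of $D$. Then

$$g_\theta(Z\cup Z_\theta)\ge g_\theta(Z_\theta)+g_\theta(Z)-g_\theta(Z\cap Z_\theta)\ge g_\theta(Z_\theta),$$

so $Z\subseteq Z_\theta$. This bounds $|Z|$ and $w(Z)$. The other inequalities in (2) follow from $g_\theta(Z)\ge0$ and $g_\theta(Z)\ge g_\theta(D)$. For $a\in N$, comparing $Z$ with $Z\cup\{a\}$ gives $w_a\le\theta(1+\Lambda)\le\log^3n$. □

### 4.2 Sparse sets of triples

For a set $F$ of triples let $B(F)$ be the bipartite graph that joins each triple of $F$ to its three pairs. Let $\kappa(F)$ be its number of components and $\beta(F)$ its cycle rank, *i. e.*, the dimension of its cycle space.

**Definition 4.3** *A set $U$ of at most $n\nu^2$ triples is sparse if the following hold.*

**(S1)** *$\beta(F)\le4\kappa(F)+2|F|/L+2Q$ for all $F\subseteq U$.*

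**(S2)** *There is $X\subseteq U$ with $|X|\le QL$ such that every nonempty $F\subseteq U\setminus X$ with $|F|\le L$ covers more than $|F|$ nodes.*

**Lemma 4.4** *Let $\mathcal H$ contain each triple independently with probability $p\le\log^5n/n$. With probability at least $1-2n^{-Q/2}$, every $U\subseteq\mathcal H$ with $|U|\le n\nu^2$ and at most $\log^3n$ triples at each node is sparse.*

**Proof.** Let $F$ have $f$ triples, $k$ components and at most $\log^3n$ triples at each node. List each component by breadth-first search, so that every triple except the first shares a pair with an earlier one, its parent. Call a triple *closing* if at least two of its pairs lie in earlier triples. If there are $h$ closing triples, then $\beta(F)\le2h$.

There are at most $24^f$ choices for the shape of the search forest, the positions of the closing triples and the pairs shared with the parents. A first triple has at most $n^3$ choices. The remaining node of any other triple has at most $n$ choices, and at most $4\log^3n$ if the triple is closing. So the expected number of such $F\subseteq\mathcal H$ is at most

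$$(96\log^8n)^f\,n^{2k-h}.$$

If $F$ violates (S1), then $h>2k+f/L+Q$. As $n^{1/L}=\exp((\log n)^\eta)$, the expectation is then at most $n^{-Q}$. Summing over $f,k,h$ gives at most $n^{9-Q}$.

The expected number of sets of $f$ triples of $\mathcal H$ on at most $f$ nodes, $1\le f\le L$, is at most $\sum_{f\le L}(nf^3p)^f=n^{o(1)}$. Hence $Q$ pairwise disjoint such sets exist with probability at most $n^{o(Q)}/Q!\le n^{-Q/2}$. Otherwise the union of a maximal disjoint family, intersected with $U$, serves as $X$. □

### 4.3 Counting fragments of tours

A *fragment* is a nonempty proper subset $O$ of a tour. Suppose that its triples lie in $U$. Its *trace* is the subgraph of $B(U)$ that contains, for each $ijk\in O$, the edges from $\{i,j,k\}$ to $\{i,j\}$ and $\{j,k\}$. If $O$ has $s$ runs, the trace consists of $s$ disjoint paths. We call their $2s$ endpoints the *end pairs*. The trace determines the triples of $O$ and their middles.

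The cycle rank of $B(U)$ may be as large as $|U|/L$. The next theorem saves a second logarithmic factor by using that no node is a middle twice.

**Theorem 4.5** *Let $U$ be sparse and let $S$ be a set of $2s$ pairs. The number of traces in $B(U)$ of fragments with $n-d$ 2-arcs and end pairs $S$ is at most*

$$\exp\Big(O\big(s+d(\log n)^{-\eta}+n(\log n)^{-2+6\eta}\big)\Big).$$

**Proof.** We split the traces into at most $4^{|X|}$ classes according to their edges at the triples of $X$. As $|X|=O(n/\log^3n)$, it suffices to bound one nonempty class $\mathcal F$. Put

$$\ell=\lfloor(\log n)^{1-2\eta}\rfloor,\qquad\alpha=(\log n)^\eta/\ell^2 .$$

For $\emptyset\ne\mathcal G\subseteq\mathcal F$ let $\Delta(\mathcal G)$ be the set of edges that lie in some but not all members of $\mathcal G$. Choose $\mathcal G$ to maximize $\log|\mathcal G|-\alpha|\Delta(\mathcal G)|$, and write $\Delta=\Delta(\mathcal G)$. Then

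$$\log|\mathcal F|\le\log|\mathcal G|+3\alpha|U|. \tag{3}$$

If the members of a subfamily of size $q|\mathcal G|$ agree on $x$ edges of $\Delta$, maximality gives

$$q\le e^{-\alpha x}. \tag{4}$$

Let $U'\subseteq U\setminus X$ be the set of triples incident with $\Delta$, and put $u=|U'|$ and $\beta=\beta(U')$. All members have the same vertices of odd degree. So their symmetric differences lie in the cycle space of $B(U')$, and $|\mathcal G|\le2^\beta$.

**Claim 1:** $\beta=O(u/L+s+Q)$.

*Proof of Claim 1.* By (S1) it suffices to show that each component of $B(U')$ has more than $L$ triples or contains a pair of $S$. Suppose that a component does neither. Take $P,P'\in\mathcal G$ that differ at one of its triples, and split their symmetric difference into cycles. No two of these cycles share a triple. Let $K$ be one that lies in the component.

Consecutive pairs on a cycle differ by the exchange of one node. So a cycle with $f$ triples covers at most $f+1$ nodes, and at most $f$ unless some node belongs to all its pairs. By (S2), all pairs of $K$ contain a common node $b$.

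A triple $\{b,x,y\}$ of $K$ is either used by exactly one of $P,P'$, with middle $b$, or by both, with middles $x$ and $y$. The first case occurs at most twice, and $K$ has at least three triples. So some $\{b,x,y\}$ has middle $x$ in $P$ and middle $y$ in $P'$.

Since $\{x,y\}\notin S$, the trace $P$ continues with a triple $\{x,y,z\}$, $z\ne b$, with middle $y$. In $P'$ the node $y$ is the middle of another triple. Hence $P$ and $P'$ differ at $\{x,y,z\}$, and this triple lies on a second cycle $K'$ in the component. The cycles $K$ and $K'$ share the nodes $x,y$. Together they therefore cover no more nodes than they have triples, which contradicts (S2). This proves Claim 1.

It remains to bound $u$. Every edge of $\Delta$ lies on a cycle of $\Delta$. So $\Delta$ splits into at most $3\beta$ paths, possibly closed, whose inner vertices have degree two in $\Delta$. From each of them we cut as many disjoint *pieces* of $\ell$ consecutive inner triples as possible. By parity, the membership of one edge of a piece determines that of all its edges. Thus each piece occurs in exactly two *states* in $\mathcal G$.

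Let $\Gamma$ be the union of the members of $\mathcal G$. A vertex of $\Gamma$ is *bad* if it lies in $S$ or has degree at least three. Each component of $\Gamma$ meets $S$, and all its vertices of degree one lie in $S$. So (S1), applied to the triples of $\Gamma$, shows that there are $O(s+Q+|U|/L)$ bad vertices.

Call a triple *regular* if it is the third of five consecutive triples of a piece such that neither these five nor the four pairs between them are bad. By Claim 1 the number of irregular triples in $U'$ is

$$O(\beta\ell+u/\ell+s+Q+|U|/L)=o(u)+O\big((s+Q)\ell+|U|/L\big). \tag{5}$$

A member that uses a regular triple contains all ten edges of $\Gamma$ at its five triples. These then come from five consecutive 2-arcs of a tour. Hence a regular triple has a well-defined middle. This node lies in the second, third and fourth of the five triples, but not in the first or fifth.

**Claim 2:** Only $o(u)$ regular triples share their middle with another regular triple.

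*Proof of Claim 2.* By (4) each state of a piece is taken by a fraction at most $e^{-\alpha\ell}$ of the members. As there are two states, each is taken by a fraction at least

$$1-e^{-\alpha\ell}\ge\alpha\ell/2\ge1/\log n. \tag{6}$$

Again by (4), prescribing the state of a piece determines at most $\nu/\alpha$ edges of $\Delta$, and hence at most $\nu/(\alpha\ell)$ pieces.

Suppose that regular triples of two pieces $\sigma\ne\sigma'$ have the same middle. The state of $\sigma$ that uses the first triple excludes the second, so it determines $\sigma'$. For a given $\sigma$ there are therefore at most $2\nu/(\alpha\ell)=o(\ell)$ such pieces $\sigma'$. Each piece covers at most $\ell+2$ nodes, and by (S2) two pieces together cover at least $2\ell+1$. So $\sigma$ shares at most three nodes with each $\sigma'$.

A single piece covers at least $\ell+1$ nodes. Along it, it thus happens at most once that a node leaves the triples and later returns. Hence at most two regular triples of $\sigma$ share their middle with another one of $\sigma$. Summing over the at most $u/\ell$ pieces proves Claim 2.

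Call a regular triple *lonely* if no member uses its middle as the middle of another triple. If a regular triple is not lonely, the members disagree at the other triple, which therefore lies in $U'$. Apart from the triples counted in Claim 2, this can happen at most three times for each irregular triple.

Lonely triples have distinct middles. If a member omits a lonely triple, its middle is one of the $d$ nodes that are not middles in this member. Averaging over $\mathcal G$ and using (6), we see that there are at most $2d/(\alpha\ell)$ lonely triples. Together with (5) and Claim 2 this yields

$$u=O\big(d/(\alpha\ell)+(s+Q)\ell+|U|/L\big).$$

Claim 1 now gives $\beta=O\big(d/(\alpha\ell L)+s+Q+|U|/L^2\big)$. Since $\alpha\ell L\ge(\log n)^{2\eta}$ and $|U|\le n\nu^2$, the theorem follows from (3). □

### 4.4 Slowly changing sequences of tours

Let $U$ be sparse. An *extension* of $U$ is a tuple $(N,s,z)$ for which there is a tour $C=O\,\dot\cup\,N\,\dot\cup\,Z$ with the following properties. The set $O$ consists of the 2-arcs of $C$ whose triples lie in $U$, we have $s=\operatorname{run}(O)$ and $z=\operatorname{run}(Z)$, and

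$$|N|\ge\frac{\varepsilon n}{2e\theta},\qquad|N|+|Z|\le\frac{(1-\varepsilon/3)n}{e\theta},\qquad z\le\frac{n\nu}{\theta\Lambda}. \tag{7}$$

This notion does not depend on the costs. The extension is *realized* if $w(N)\le\theta(|N|+\Lambda(s-z))$.

**Lemma 4.6** *For a fixed sparse set $U$, the expected number of realized extensions is at most $\exp(-\varepsilon^2n/(17\theta))$.*

**Proof.** Put $f=|N|$ and $d=|N|+|Z|$. Call an end of a run of $N$ *attached* if the neighboring 2-arc of the tour lies in $O$. Let $k_i$ be the number of runs of $N$ with $i$ attached ends, and let $k=k_0+k_1+k_2$.

The set $N\cup Z$ has $s\le d$ runs. One that avoids $Z$ contributes 1 to $k_2$. One that contains $j\ge1$ runs of $Z$ contributes $j-1$ to $k_0$. Therefore

$$k_2-k_0=s-z,\qquad k\le s+z .$$

There are only polynomially many values of these parameters, so we fix them. We will use that, for $A\le3n\nu^2$,

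$$A^j/j!\le(\log^4n)^j\,e^{A/\log^4n}=\exp\big(O(j\nu)+o(n/\theta)\big). \tag{8}$$

By (8) and Theorem 4.5, there are $\exp(O(s\nu)+o(n/\theta))$ choices for the end pairs $S$ and the trace of $O$. The trace determines the set $R$ of the $d$ middles of $N\cup Z$.

We read each attached run of $N$ from an end pair at which it is attached. These pairs, the order of their nodes, the reading directions and the numbers of attached ends can be specified in $e^{O(s)}$ ways. We list the $k_0$ other runs after them in an arbitrary order. The lengths of all runs have at most $n^k/k!$ choices. For a run of $g$ 2-arcs there remain three cases.

- No end is attached. All $g+2$ nodes lie in $R$, which gives $d^{g+2}$ choices.
- One end is attached. The other $g$ nodes lie in $R$, which gives $d^g$ choices.
- Both ends are attached. For $g\ge2$ there are at most $4s\,d^{g-2}\le4d^{g-1}$ choices. For $g=1$ the run is determined, because each node lies in at most two end pairs.

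Each set $N$ arises from $k_0!$ lists. Applying (8) to $n^k/k!$ and $d^{k_0}/k_0!$, we find that the number of extensions is at most

$$\exp\big(O((s+z)\nu)+o(n/\theta)\big)\,d^{\,f-s+z}.$$

By (1) and $1+x\le e^x$, each is realized with probability at most $(e\theta/n)^fe^{\Lambda(s-z)}$. The product of the two bounds is

$$\exp\big(O((s+z)\nu)+o(n/\theta)\big)\Big(\frac{e\theta d}{n}\Big)^f\Big(\frac{e^\Lambda}{d}\Big)^{s-z}.$$

Here $e^\Lambda/d=\exp(-\sqrt{\log n}+O(\nu))$. So the factors that depend on $s$ have product at most 1. By (7), those that depend on $z$ contribute $\exp(O(z\sqrt{\log n}))=\exp(o(n/\theta))$. Also by (7), $(e\theta d/n)^f\le\exp(-\varepsilon^2n/(6e\theta))$, and $6e<17$. □

A *$\rho$-resampling* of $c$ is obtained by selecting each triple independently with probability $\rho$ and drawing the costs of its 2-arcs anew. Let $\log^6n/n\le\rho\le1$, let $c^0=c$, and let $c^{t+1}$ be a $\rho$-resampling of $c^t$. Put $\tau=\lceil\rho^{-1}\log n\rceil$ and $M=\lceil4\nu^2\rceil$. Let $T$ be the power of two with $M\tau\le T<2M\tau$. Note that $T=o(n/\log^4n)$.

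**Theorem 4.7** *Fix $\theta\in\{1,\dots,\Theta\}$. With probability at least $1-\exp(-n/\log^4n)$ there are no tours $C^0,\dots,C^T$ such that each $C^t$ is $\theta$-light for $c^t$ and consecutive tours have distance at most $n/\log^2n$.*

**Proof.** Call a triple *low* at time $t$ if one of its 2-arcs has $w^t_a\le\log^3n$. Let $\mathcal H$ be the set of triples that are low at some time. It contains the triples independently, each with probability at most $6(1+\rho T)\log^3n/n\le\log^5n/n$. We work on the event of Lemma 4.4. Each of the following claims holds for all sequences as in the theorem, outside a further event of probability at most $e^{-n}$.

**Claim 1:** There is a set $U$ of at most $n\nu^2$ triples that contains at least $n/2$ triples of every $C^t$.

*Proof of Claim 1.* Apply Lemma 4.2(3) with $D=C^0$. Let $N_0$ be the resulting set $N$, and let $U_0$ be its set of triples. Put $t_0=0$ and $d_0=(1-\varepsilon/2)n/(e\theta)$.

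Given $U_{i-1}$, let $t_i>t_{i-1}$ be the first time at which the tour has at least $d_0$ triples outside $U_{i-1}$. If there is no such time, stop. Otherwise apply Lemma 4.2(3) to the set $D$ of 2-arcs of $C^{t_i}$ with these triples. This gives $D=N_i\,\dot\cup\,Z_i$. Obtain $U_i$ by adding the triples of $N_i$ to $U_{i-1}$.

By (2), the tour $C^{t_i}$ has fewer than $d_0$ triples outside $U_i$, also for $i=0$. So in each step $d_0\le|D|\le d_0+n/\log^2n$. Hence (7) holds, and so does the cost inequality of a realized extension.

Let $m=\lceil\theta\nu^2\rceil$. For $i\le m$, the set $U_i$ lies in $\mathcal H$, has at most $n+mn/(e\theta)\le n\nu^2$ triples, and has at most $3(m+1)\le\log^3n$ triples at each node. It is therefore sparse. If the procedure makes $m$ steps, it produces $N_0$ followed by $m$ successive extensions of sparse sets, each realized at some time.

We bound the expected number of such chains. The set $N_0$ is a tour or has at most $n\nu/\Lambda$ runs. If it has $f$ 2-arcs, there are at most $2^nn^{f+2n\nu/\Lambda}$ choices for it. All its 2-arcs satisfy $w_a^0\le\log^3n$ with probability at most $(\log^3n/n)^f$. This contributes $e^{O(n\nu)}$.

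In a fixed chain the sets $N_0,\dots,N_m$ have disjoint triples, so their cost conditions are independent. We sum over the extensions and their times, from the last to the first, using Lemma 4.6. The expected number of chains is at most

$$e^{O(n\nu)}\Big((T+1)\,e^{-\varepsilon^2n/(17\theta)}\Big)^m\le e^{-n}.$$

If no chain exists, the procedure stops earlier. Every $C^t$ then has fewer than $d_0<n/2$ triples outside the last set $U_i$. This proves Claim 1.

**Claim 2:** If $t'\ge t+\tau$, then $C^t$ and $C^{t'}$ share at most $2n/\sqrt{\log n}$ triples.

*Proof of Claim 2.* By (1), the expected number of tours with $c^t(C)\le\log^2n$ is at most $e^{2n\nu}$. Given $c^t$, the triples are low at time $t'$ independently, each with probability at most $(1-\rho)^\tau+6\log^3n/n\le7\log^3n/n$. So the probability that, for some $t,t'$, such a tour has at least $n/\sqrt{\log n}$ triples that are low at time $t'$ is at most

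$$(T+1)^2\,e^{2n\nu}\,2^n\,(7\log^3n/n)^{n/\sqrt{\log n}}\le e^{-n}.$$

By Lemma 4.2(3), $C^t$ is such a tour, and all but $n/\log n$ triples of $C^{t'}$ are low at time $t'$. This proves Claim 2.

Applied to the tours $C^\tau,C^{2\tau},\dots,C^{M\tau}$, the two claims give

$$|U|\ge Mn/2-M^2n/\sqrt{\log n}>n\nu^2,$$

a contradiction. The excluded events have total probability at most $2n^{-Q/2}+2e^{-n}\le\exp(-n/\log^4n)$. □

## 5 Lower bounds for stable algorithms

In this section an *algorithm* is a measurable map that assigns a tour or the answer "failure" to the costs and an independent random seed. Its running time is not restricted.

**Definition 5.1** *An algorithm is stable if the following holds for some $\rho=\rho_n\in[\log^6n/n,1]$. When it is run with the same seed on $c$ and on a $\rho$-resampling of $c$, the probability that it returns two tours at distance more than $n/\log^2n$ tends to zero.*

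For the smallest $\rho$, only $\log^6n$ triples of the returned tour are resampled on average. A stable algorithm may amplify this change by a factor $n/\log^8n$.

**Theorem 5.2** *For every fixed $\varepsilon>0$ and every stable algorithm, the probability that it returns a tour $C$ with*

$$c(C)\le\Big(\frac2e-\varepsilon\Big)\log\log n\qquad\text{or}\qquad\max_{a\in C}c_a\le\frac{(\log n)^{2-\varepsilon}}{n} \tag{9}$$

*tends to zero.*

**Proof.** We may assume $\varepsilon<3/4$ and use Section 4 with $\varepsilon/3$ in place of $\varepsilon$. Suppose that the probability is bounded away from zero along a subsequence. By Lemma 4.2(1) and (2), there are a constant $\gamma>0$ and numbers $\theta=\theta_n$ such that the output is $\theta$-light with probability at least $\gamma$.

Run the algorithm with one seed on $c^0,\dots,c^T$. Call a step *good* if both its outputs are $\theta$-light for their costs and have distance at most $n/\log^2n$. Let $\pi_k$ be the probability that the first $k$ steps are good.

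The vectors $c^0,c^1$ can be generated as two independent $\rho'$-resamplings of a common cost vector, where $(1-\rho')^2=1-\rho$. By Jensen's inequality both outputs are light with probability at least $\gamma^2$. Stability gives $\pi_1\ge\gamma^2/2$ for large $n$.

We now argue as in [11]. The chain is stationary and reversible, and goodness is symmetric. Given the seed and $c^k$, the events that the $k$ steps before and the $k$ steps after time $k$ are good are thus independent and equally likely. Hence $\pi_{2k}\ge\pi_k^2$, and

$$\pi_T\ge(\gamma^2/2)^T=\exp\big(-o(n/\log^4n)\big).$$

This contradicts Theorem 4.7. □

**Corollary 5.3** *Let $\varepsilon>0$ be fixed and $p\le(\log n)^{2-\varepsilon}/n$. An algorithm that is stable under resampling of the triples finds a tight Hamilton cycle in the random 3-uniform hypergraph with edge probability $p$ only with probability $o(1)$.*

**Proof.** In the hypergraph model take the triples of cost at most $-\log(1-p)$ as edges, and apply Theorem 5.2 with $\varepsilon/2$. □

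Finally, let $y^C\in\{0,1\}^{V^{(3)}}$ be the incidence vector of a tour. A function of the costs has *degree at most $D$* if it is a sum of square-integrable functions, each depending on the costs of at most $D$ triples. This includes all polynomials of degree $D$.

**Corollary 5.4** *Let $\varepsilon>0$ be fixed. Suppose that $y(c)\in\mathbb R^{V^{(3)}}$ has coordinates of degree at most $D\le n/\log^9n$ and satisfies $\mathbb E\|y\|_2^2=O(n)$. Then whp no tour $C$ with (9) satisfies $\|y-y^C\|_2^2\le n/(9\log^2n)$.*

**Proof.** Let $c'$ be a $\rho$-resampling of $c$ with $\rho=\log^6n/n$. Resampling multiplies the degree $k$ part of the Efron–Stein decomposition by $(1-\rho)^k$. Hence

$$\mathbb E\|y(c)-y(c')\|_2^2\le2\rho D\,\mathbb E\|y\|_2^2=O(n/\log^3n).$$

Consider the algorithm that returns a tour as in the statement if one exists, and fails otherwise. Suppose that it returns $C$ on $c$ and $C'$ on $c'$. By Markov's inequality and the triangle inequality, $\|y^C-y^{C'}\|_2^2\le n/\log^2n$ outside an event of probability $o(1)$. So the algorithm is stable, and Theorem 5.2 applies. □
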